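# Learning the Clifford hierarchy with multi-call quantum statistical queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum statistical query to a unitary $U$ returns an approximate expectation value on its Choi state, which takes one call to $U$ to prepare. We ask what becomes learnable when each query may call $U$ and its inverse $t$ times in total, and we find the exact threshold for every level of the Clifford hierarchy. For fixed $d\ge2$, the $d$-th level on $n$ qubits is learnable with $\mathcal O(n^d)$ queries when $t=2^{d-1}$. We prove that with one call fewer, $\Omega(2^n)$ queries of constant tolerance are necessary, even with arbitrary input states, ancillas and controlled calls. The hard instances are quantum Boolean functions that can be learned in polynomial time at the threshold. For queries to Choi states of $t$-call circuits we determine the whole trade-off. Below the threshold, the query complexity is $2^{\Theta(n^r)}$ with $r=d-1-\lfloor\log_2t\rfloor$, and for degree-$d$ phase oracles it is $2^{(1+o(1))\binom nr}$. Finally, for every $t\ge 2$ we construct a class that is efficiently learnable with $t$ calls per query and exponentially hard with $t-1$.

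## 1 Introduction

The cost of learning an unknown quantum evolution has two parts: the number of experiments, and the amount of coherent evolution inside each of them. Statistical queries [2, 3] give a convenient way to compare the two, because the learner keeps only an approximate average from each experiment.

Angrisani [1] studied unitary learning from quantum statistical queries (QSQs) to the Choi state. In that model the Goldreich–Levin algorithm can be implemented, and juntas and shallow circuits can be learned, while quadratic phase oracles need exponentially many queries. To learn Heisenberg-evolved observables, the same paper also queries the Choi state of $U^\dagger e^{i\pi P/6}U$, where $P$ is a Pauli string. That state takes two calls to prepare, and the second call removes the hardness. Indeed, a quadratic phase oracle is a Clifford gate, so $U^\dagger PU$ is a Pauli string up to sign and is easy to identify. This suggests the following question:

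*How many calls to a unitary must a single statistical query make before the unitary becomes learnable?*

The two examples belong to the Clifford hierarchy $\mathcal C_1\subset\mathcal C_2\subset\cdots$ of Gottesman and Chuang [4], which starts with the Pauli and Clifford gates. An algorithm of Low [5] learns $\mathcal C_d$ by nested conjugations, using up to $2^{d-1}$ calls in one experiment. One might expect to do much better. With chosen input states, every degree-$d$ phase oracle is learnable with one call per query. With measurements that have exponentially many outcomes, classical shadows [6] learn all of $\mathcal C_d$ from single copies of the Choi state. We show that for statistical queries, not one of the $2^{d-1}$ calls can be saved.

**Our contributions.** We consider two kinds of queries. A *Choi query* is a QSQ to the Choi state of a circuit that makes $t$ calls. A *general query* may run the circuit on any input state. In both, the circuit can use ancillas and controlled calls to $U$, $U^\dagger$, $U^T$ and $\overline U$. In the following summary $d$ and $t$ are fixed, and $\tau$ is the tolerance.

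- **A sharp threshold.** The level $\mathcal C_d$ is learnable with $\mathcal O(n^d)$ Choi queries of $2^{d-1}$ calls (Theorem 4.1). With fewer calls it needs $\Omega(\tau^22^n)$ general queries (Theorem 4.4). The hard instances are phase oracles conjugated by an unknown Clifford gate. For them, the lower bound at small constant tolerance is tight up to a factor $\mathcal O(n)$ (Proposition 4.1), and learning takes polynomial time at the threshold (Theorem 4.2).
- **The trade-off for Choi queries.** Each doubling of $t$ removes exactly one power of $n$ from the exponent of the query complexity. Between consecutive powers of two, that power does not change (Theorem 5.2).
- **A strict hierarchy.** For every $t\ge2$, some class is efficiently learnable from $t$-call Choi queries but needs exponentially many $(t-1)$-call general queries (Theorem 6.1).

For example, quartic phase oracles have the following complexity at inverse-polynomial tolerance.

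| Calls per Choi query | $1$ | $2,3$ | $4,\dots,7$ | $\ge8$ |
|---|---|---|---|---|
| Number of queries | $2^{(1+o(1))n^3/6}$ | $2^{(1+o(1))n^2/2}$ | $2^{(1+o(1))n}$ | $\mathcal O(n^4)$ |

The lower bounds rest on two concentration inequalities, Theorems 4.3 and 5.1. Section 7 gives consequences for experiments with ordinary shot noise and for out-of-time-order correlators.

**Related work.** The algorithm of Theorem 4.1 is Low's [5], and we only observe that it can be run with statistical queries. The same nested conjugations define the quantum uniformity measures of Bu, Gu and Jaffe [7]. The closest lower bounds concern the case $d=2$, $t=1$. Arunachalam, Havlíček and Schatzki [8] proved a $2^{\Omega(n)}$ bound for quantum examples of quadratic functions, and Angrisani [1] transferred it to phase oracles. Wadhwa and Doosti [9] treated unitary 2-designs with one forward call on a chosen input.

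Queries to several parallel copies were introduced in Refs. [10, 11], and their classical counterpart was studied in Ref. [12]. Hierarchies in the number of parallel copies are known for estimating states [13] and channels [14]. Those results do not cover sequential calls. Strong unitary designs [15] do withstand sequential calls, by imitating the Haar measure. Our hard ensemble must lie in $\mathcal C_d$ and is far from Haar random, since it satisfies $U^2=I$. Like the designs of Ref. [16], it combines random Clifford gates with phases of bounded independence.

The sample complexity of learning and testing degree-$d$ phase states is studied in Refs. [17, 18]. Our trade-off uses the derivative method of Kaufman, Lovett and Porat [19] for Reed–Muller codes, together with a version of decoupling [20] adapted to affine subspaces.

**Open questions.**

1. How many *general* queries does the whole level $\mathcal C_d$ need when $t<2^{d-2}$? Our bounds leave a gap between $2^{\Omega(n)}$ and $2^{\mathcal O(n^r)}$.
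2. Theorem 4.1 bounds only the number of queries. Can it be made time-efficient beyond the class of Theorem 4.2?
3. What is the threshold if parallel calls are free and only sequential layers are counted?

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $A\propto B$ when two operators differ by a phase. The operator norm is $\|\cdot\|$, the trace is $\mathrm{Tr}$, and $\mathrm{tr}$ is the trace divided by the dimension. The variance of a complex random variable is $\mathbb V[Y]=\mathbb E|Y-\mathbb EY|^2$. Constants in asymptotic notation may depend on $d$ and $t$.

### 2.1 Pauli strings and Choi states

**Pauli strings.** Let $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$. A *signed string* is an element of $\pm\mathcal P_n$. If it is proportional to $X^aZ^b$, its *label* is $(a,b)\in\mathbb F_2^{2n}$. We set $[P,Q]=0$ if $P$ and $Q$ commute and $[P,Q]=1$ otherwise. This is a nondegenerate bilinear form in the labels.

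The *generators* are $X_1,Z_1,\dots,X_n,Z_n$. If a unitary $B$ satisfies $BPB^\dagger=\pm P$ for every generator $P$, then $B$ is proportional to a Pauli string, and the $2n$ signs determine that string.

**Random Clifford gates.** Let $\mathcal I_r$ be the set of $r$-tuples of commuting signed strings with linearly independent labels. We use the following standard facts of the stabilizer formalism [21].

**Lemma 2.1** (Commuting tuples). *For $r<n$, a tuple in $\mathcal I_r$ extends to $\mathcal I_{r+1}$ by exactly $2^{2n-r}-2^r\ge2^{2n-r-1}$ strings, each with either sign. The Clifford group acts transitively on each $\mathcal I_r$ by conjugation, and a gate mapping one tuple to another can be found in polynomial time. In particular, if $a_1,\dots,a_r$ are linearly independent and $C$ is a uniformly random Clifford gate, then $(CZ^{a_i}C^\dagger)_{i\le r}$ is uniform on $\mathcal I_r$.*

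**Choi states.** With $|\Omega\rangle$ the canonical maximally entangled state, put $|v(A)\rangle=(I\otimes A)|\Omega\rangle$. Then

$$\langle v(A)|B^T\otimes R|v(A)\rangle=\mathrm{tr}[RABA^\dagger].\tag{1}$$

As in Refs. [1, 5], we use the distance $D(U,V)=\sqrt{1-|\mathrm{tr}[U^\dagger V]|^2}$. It satisfies the triangle inequality, and it is invariant under taking adjoints and under unitary multiplication on either side.

### 2.2 Polynomials and phase oracles

Let $\mathrm{RM}_d$ be the space of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $d$. Its dimension is $N_d=\sum_{i\le d}\binom ni$. The derivative $\Delta_hf(x)=f(x+h)+f(x)$ lowers the degree. For $f\in\mathrm{RM}_d$, a $d$-fold derivative is a constant that is multilinear in the $d$ directions.

A random function is *$k$-wise independent* if its values at any $k$ or fewer distinct points are independent uniform bits. We need two properties of Reed–Muller codes [22]:

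- A nonzero element of $\mathrm{RM}_d$ is nonzero on at least a $2^{-d}$ fraction of the points.
- A uniformly random element of $\mathrm{RM}_d$ is $(2^{d+1}-1)$-wise independent.

The phase oracle of $f$ is $V_f=\sum_x(-1)^{f(x)}|x\rangle\langle x|$. We consider the classes

$$\mathcal V_d=\{V_f:f\in\mathrm{RM}_d\},\qquad\mathcal B_d=\{CV_fC^\dagger:f\in\mathrm{RM}_d,\ C\text{ Clifford}\}.$$

We call the elements of $\mathcal B_d$ *hidden phase oracles*. They are Hermitian unitaries, that is, quantum Boolean functions.

### 2.3 The Clifford hierarchy

The level $\mathcal C_1$ consists of the Pauli strings multiplied by arbitrary phases, and

$$\mathcal C_d=\{U:UPU^\dagger\in\mathcal C_{d-1}\text{ for all }P\in\mathcal P_n\}.$$

Every level is closed under right multiplication by elements of $\mathcal C_1$.

Let $U=CV_fC^\dagger$, and define $h(P)$ by $C^\dagger PC\propto X^{h(P)}Z^b$. The map $h$ is linear in the label of $P$ and is onto $\mathbb F_2^n$. A direct calculation gives

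$$\partial_PU:=UPU^\dagger P=CV_{\Delta_{h(P)}f}C^\dagger.\tag{2}$$

By induction, $\mathcal V_d\subseteq\mathcal B_d\subseteq\mathcal C_d$.

**Lemma 2.2** (Separation, cf. Lemma 12 in Ref. [5]). *If $U,V\in\mathcal C_d$ are not proportional, then $D(U,V)\ge2^{1-d}$.*

*Proof.* Suppose that $UPU^\dagger\propto VPV^\dagger$ for all generators $P$, as always happens when $d=1$. Then $V^\dagger U$ is proportional to a non-identity string, so $D(U,V)=1$. Otherwise, induction and the triangle inequality give, for some generator $P$,

$$2^{2-d}\le D(UPU^\dagger,VPV^\dagger)\le2D(U,V).\qquad\square$$

## 3 Quantum statistical queries with several calls

**Definition 3.1** (Multi-call queries). Let $\mathcal K$ be an ancillary space of any finite dimension. A *call* to $U$ is a gate

$$I\otimes\Pi_0+U\otimes\Pi_1+U^\dagger\otimes\Pi_2+U^T\otimes\Pi_3+\overline U\otimes\Pi_4,\tag{3}$$

where the $\Pi_i$ are orthogonal projectors on $\mathcal K$ that sum to the identity. A *$t$-call circuit* $W(U)$ is a product of at most $t$ calls and of arbitrary unitaries that do not depend on $U$.

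A *general query* specifies such a circuit, a state $|\psi\rangle$ and an observable $M$ with $\|M\|\le1$. Its value is

$$F(U)=\langle\psi|W(U)^\dagger MW(U)|\psi\rangle.$$

A *Choi query* is the special case

$$F(U)=\langle v(W(U))|M|v(W(U))\rangle.$$

The oracle may return any number within the tolerance $\tau$ of $F(U)$.

The oracle $\mathsf{QStat}_U$ of Ref. [1] answers Choi queries with $W(U)=U$. By purification, general queries include mixed inputs and intermediate measurements with feed-forward.

**Definition 3.2** (Query complexity). An adaptive randomized algorithm *learns* a class $\mathcal F$ if, for every $U\in\mathcal F$ and all valid answers, it outputs a unitary $V$ with $D(U,V)\le0.9$ with probability at least $2/3$. We denote by $\mathsf Q_t(\mathcal F,\tau)$ the least number of $t$-call general queries of tolerance $\tau$ that suffices. The quantity $\mathsf Q^{\mathrm{Choi}}_t(\mathcal F,\tau)$ is defined in the same way for Choi queries.

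All our algorithms recover $U$ exactly, up to a phase. The results therefore hold for any accuracy between $0$ and $0.9$.

### 3.1 Useful primitives

**Lemma 3.1** (Learning a Pauli string). *If a circuit $A$ is proportional to a Pauli string, then $2n$ queries to $|v(A)\rangle$, of any tolerance below $1$, identify the string.*

*Proof.* For each generator $P$, query $P\otimes P$. By Eq. (1), the value is the sign in $APA^\dagger=\pm P$. $\square$

The next lemma is the usual route from concentration to a statistical query lower bound [2, 8, 10].

**Lemma 3.2** (Concentration implies hardness). *Let $n\ge4$. Let $U=CV_fC^\dagger$ be a random element of $\mathcal F$ such that $f$ is pairwise independent given $C$. Suppose that every allowed query $F$ has a number $a_F$ with $\Pr[|F(U)-a_F|>\tau]\le\beta$. Then learning $\mathcal F$ takes at least $1/(3\beta)$ queries.*

*Proof.* Fix the random coins of a $q$-query learner, and answer each query $F$ by $a_F$. The resulting queries and the output $V$ do not depend on $U$. All the answers are valid except with probability at most $q\beta$. By pairwise independence,

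$$\mathbb E\,|\mathrm{tr}[V^\dagger U]|^2=4^{-n}\,\mathbb E_C\sum_x|\langle x|C^\dagger V^\dagger C|x\rangle|^2\le2^{-n}.$$

Markov's inequality gives $\Pr[D(U,V)\le0.9]\le2^{-n}/0.19<1/3$. Against an oracle that answers $a_F$ whenever this is valid, the success probability is thus at most $q\beta+1/3$. $\square$

## 4 Gates in the Clifford hierarchy

### 4.1 Learning with $2^{d-1}$ calls

We start from Low's recursion [5], with Lemma 3.1 in place of its Bell measurements.

> **Algorithm 1.** $\mathsf{Learn}(k,A)$, for a circuit $A$ whose value lies in $\mathcal C_k$.
>
> 1. If $k=1$, identify $A$ by Lemma 3.1 and return it.
> 2. For each generator $P$, compute $R_P=\mathsf{Learn}(k-1,APA^\dagger)$.
> 3. Choose a unitary $V$ with $VPV^\dagger\propto R_P$ for all generators $P$.
> 4. Identify the string $Q\propto V^\dagger A$ by Lemma 3.1, and return $VQ$.

**Theorem 4.1** (Learning the Clifford hierarchy via QSQs). *Every $U\in\mathcal C_d$ can be identified up to a phase with at most $2(2n)^d$ Choi queries of any tolerance below $1$, each making at most $2^{d-1}$ calls.*

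*Proof.* By induction, $R_P\propto APA^\dagger$. A unitary as in Step 3 exists, because $A$ is one. For any such choice, $V^\dagger A$ conjugates each generator to itself up to sign, so Step 4 applies and $VQ\propto A$. Each level of recursion doubles the number of calls, and there are $d-1$ levels. The number of queries satisfies $q_1=2n$ and $q_k=2nq_{k-1}+2n$, whence $q_d\le2(2n)^d$. $\square$

The algorithm is deterministic and reads one bit per query. Hence $\mathcal C_d$ has at most $2^{2(2n)^d}$ elements up to a phase.

For hidden phase oracles, the reconstruction can also be done efficiently.

**Theorem 4.2** (Learning hidden phase oracles). *For fixed $d$, a circuit for $U\in\mathcal B_d$, up to sign, can be found in polynomial time with $\mathcal O(n^d)$ Choi queries of any tolerance below $1$. Each query has a polynomial-size circuit with at most $2^{d-1}$ calls.*

*Proof.* Let $U=CV_fC^\dagger$. For generators $P_1,\dots,P_{d-1}$, the circuit $\partial_{P_{d-1}}\cdots\partial_{P_1}U$ makes $2^{d-1}$ calls. By Eq. (2), it is a signed string of the form $CV_yC^\dagger$ with $y$ affine. Identify all these strings by Lemma 3.1. The answers are the signs $(-1)^{\omega(P_1,\dots,P_d)}$, where

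$$\omega(P_1,\dots,P_d)=\Delta_{h(P_1)}\cdots\Delta_{h(P_d)}f.$$

By multilinearity, they determine $\omega$ on all labels.

Among the strings found, choose a maximal family $R_1,\dots,R_\rho$ with independent labels. Write $R_l=CV_{y_l}C^\dagger$, and complete $y_1,\dots,y_\rho$ to affine coordinates $y_1,\dots,y_n$.

The linear part of a $(d-1)$-fold derivative of $f$ is multilinear in the directions, and the vectors $h(P)$ of the generators span $\mathbb F_2^n$. So every such derivative involves only $y_1,\dots,y_\rho$. A degree-$d$ monomial of $f$ containing $y_l$ would produce a $(d-1)$-fold derivative that involves $y_l$. Therefore the degree-$d$ part of $f$ in these coordinates is a polynomial $g(y_1,\dots,y_\rho)$.

Compute a Clifford gate $C'$ with $C'Z_lC'^\dagger=R_l$ for $l\le\rho$, and put $T_l=C'X_lC'^\dagger$. The shift by $h(T_l)$ flips $y_l$ and fixes the other coordinates among the first $\rho$. Hence the coefficient of $y_{l_1}\cdots y_{l_d}$ in $g$ is $\omega(T_{l_1},\dots,T_{l_d})$, which is known.

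The known circuit $G=C'V_gC'^\dagger$ equals $CV_{g(y_1,\dots,y_\rho)}C^\dagger$, since both are the same function of the commuting observables $R_l$. Thus $GU\in\mathcal B_{d-1}$. We repeat until we reach $\mathcal B_0=\{\pm I\}$. $\square$

### 4.2 A variance bound for hidden phase oracles

For use in Section 6, we allow the Clifford gate to act on only part of the system. Throughout this subsection $C=I\otimes C_0$, where $C_0$ is a uniformly random Clifford gate on the last $m\le n$ qubits. We split vectors accordingly as $a=(a',a'')$, and we write $Z_C^a=CZ^aC^\dagger$. A $k$-linear form $\Phi$ on $n$-qubit operators is *contractive* if

$$|\Phi(A_1,\dots,A_k)|\le\|A_1\|\cdots\|A_k\|.$$

The idea is that averaging over $f$ turns each occurrence of $U$ into a random string $Z_C^a$. A variance compares two copies of an experiment. If the strings of the two copies are linked, one string is nearly free within each copy, and this makes the contribution small. If they are not linked, the copies are correlated only because their strings must commute. The next two lemmas treat these cases.

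**Lemma 4.1** (One free string). *Let $\Phi$ be contractive. Fix $a_j\in\mathbb F_2^n$ for $j\ne i$, and let $a_i$ be uniform. Then*

$$\mathbb E_{C,a_i}\,|\Phi(Z_C^{a_1},\dots,Z_C^{a_k})|^2\le2^{k+1-m}.$$

*Proof.* Let $K$ be the span of the vectors $a_j''$ with $j\ne i$, and let $\rho\le k-1$ be its dimension. The event $a_i''\in K$ contributes at most $2^{\rho-m}$.

Now fix $a_i$ with $a_i''\notin K$, and condition on the strings $C_0Z^bC_0^\dagger$ for $b\in K$. This fixes every argument of $\Phi$ except the $i$-th. By Lemma 2.1, $Q=C_0Z^{a_i''}C_0^\dagger$ is, up to sign, uniform over at least $2^{2m-\rho-1}$ strings.

The functional $Q\mapsto\Phi(\dots,Z^{a_i'}\otimes Q,\dots)$ has the form $\mathrm{Tr}[RQ]$, where $R$ has trace norm at most $1$. By Parseval's identity,

$$\sum_{Q\in\mathcal P_m}|\mathrm{Tr}[RQ]|^2=2^m\,\mathrm{Tr}[R^\dagger R]\le2^m.$$

The conditional expectation is therefore at most $2^{\rho+1-m}$. The two contributions sum to at most $3\cdot2^{k-1-m}$. $\square$

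**Lemma 4.2** (Sampling from a random stabilizer group). *Let $G$ be a function on $r$-tuples of signed $m$-qubit strings, with $|G|\le1$. Define*

$$Y(C_0)=\mathbb E_{u_1,\dots,u_r\in\mathbb F_2^m}\,G(C_0Z^{u_1}C_0^\dagger,\dots,C_0Z^{u_r}C_0^\dagger).$$

*Then $\mathbb V[Y]\le2^{7r^2-m}$.*

*Proof.* The claim is trivial unless $1\le r\le m/2$. Let $\mu$ be the mean of $G$ on $\mathcal I_r$, and put $G_0=(G-\mu)\mathbf 1_{\mathcal I_r}$. Then $|G_0|\le2$, and $G_0$ has mean zero over all tuples.

Expand $\mathbb E|Y-\mu|^2$ using $2r$ independent uniform vectors. They are linearly dependent with probability at most $2^{2r-m}$. Otherwise their strings are uniform on $\mathcal I_{2r}$. Hence

$$\mathbb V[Y]\le2^{2r+2-m}+\frac{\big|\mathbb E\big[G_0(\mathbf P)\overline{G_0(\mathbf Q)}\,\mathbf 1_{\mathcal I_{2r}}(\mathbf P,\mathbf Q)\big]\big|}{\Pr[(\mathbf P,\mathbf Q)\in\mathcal I_{2r}]},\tag{4}$$

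where $\mathbf P$ and $\mathbf Q$ are independent uniform $r$-tuples of signed strings. By Lemma 2.1, the denominator is at least $\prod_{j=0}^{2r-1}2^{-j-1}=2^{-r(2r+1)}$.

In the numerator, replace $\mathbf 1_{\mathcal I_{2r}}$ by the indicator that every $P_i$ commutes with every $Q_j$. On the support of $G_0(\mathbf P)\overline{G_0(\mathbf Q)}$, the two indicators differ only if the $2r$ labels are dependent. The replacement thus costs at most $4\cdot2^{2r-2m}\le4\cdot2^{-m}$. The new indicator equals

$$\mathbb E_{\Gamma\in\mathbb F_2^{r\times r}}(-1)^{\sum_{i,j}\Gamma_{ij}[P_i,Q_j]}.$$

The term $\Gamma=0$ contributes nothing, because $G_0$ has mean zero. For $\Gamma\ne0$, the exponent is a bilinear form of rank at least $2m$ in the labels of $\mathbf P$ and $\mathbf Q$. After averaging over the signs, Lemma A.2 bounds the corresponding expectation by $4\cdot2^{-m}$.

The numerator is therefore at most $2^{3-m}$, and Eq. (4) gives

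$$\mathbb V[Y]\le2^{2r+2-m}+2^{2r^2+r+3-m}\le2^{7r^2-m}.\qquad\square$$

**Theorem 4.3** (Variance bound). *Let $\Phi$ be a contractive $k$-linear form. Let $U=CV_fC^\dagger$, where $f$ is $2k$-wise independent given $C$. Then*

$$\mathbb V[\Phi(U,\dots,U)]\le2^{8k^2-m}.$$

*Proof.* Put $\Xi=\Phi(U,\dots,U)$ and $\varphi_C(a)=\Phi(Z_C^{a_1},\dots,Z_C^{a_k})$. With $E_x=C|x\rangle\langle x|C^\dagger$, we have

$$U=\sum_x(-1)^{f(x)}E_x,\qquad Z_C^a=\sum_x(-1)^{a\cdot x}E_x.$$

For a set partition $\pi$, let $H_\pi$ be the space of tuples of vectors in $\mathbb F_2^n$ that sum to zero on each block of $\pi$. Expand $\Xi$ in the projectors $E_x$ and apply Lemma A.1, which supplies coefficients $\kappa_\pi$. We obtain

$$\mathbb E[\Xi\mid C]=\sum_{\pi\text{ of }[k]}\kappa_\pi\,\mathbb E_{a\in H_\pi}\varphi_C(a),\tag{5}$$

$$\mathbb E\big[|\Xi|^2\mid C\big]=\sum_{\pi\text{ of }[2k]}\kappa_\pi\,\mathbb E_{(a,b)\in H_\pi}\varphi_C(a)\overline{\varphi_C(b)}.\tag{6}$$

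We bound the two terms of the law of total variance.

*Fluctuations due to $f$.* The coefficient $\kappa_\pi$ is a product over blocks. So the partitions in Eq. (6) with no block meeting both halves of $[2k]$ sum to $|\mathbb E[\Xi\mid C]|^2$.

In any other partition, some block contains indices $i\le k<i'$. Adding the same vector in positions $i$ and $i'$ preserves $H_\pi$. Thus $a_i$ is uniform and independent of the other entries of $a$, and likewise for the entry of $b$ in position $i'$. Lemma 4.1 and the Cauchy–Schwarz inequality bound the average over $C$ of this term by $|\kappa_\pi|2^{k+1-m}$. Since $\sum_\pi|\kappa_\pi|\le(2k)!$,

$$\mathbb E_C\,\mathbb V[\Xi\mid C]\le(2k)!\,2^{k+1-m}.$$

*Fluctuations due to $C$.* In Eq. (5), a uniform element of $H_\pi$ is specified by $r\le k-1$ free vectors $u_1,\dots,u_r$, and each $a_i$ is a sum of some of them. So $Z_C^{a_i}$ is $Z^{a_i'}$ tensored with a product of strings $C_0Z^{u_j''}C_0^\dagger$. After averaging over the $u_j'$, the quantity $\mathbb E_{a\in H_\pi}\varphi_C(a)$ has the form treated in Lemma 4.2. The triangle inequality for standard deviations gives

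$$\mathbb V_C\big[\mathbb E[\Xi\mid C]\big]\le(k!)^2\,2^{7(k-1)^2-m}.$$

As $j!\le2^{j(j-1)/2}$, each of the two bounds is at most $2^{8k^2-1-m}$. $\square$

**Corollary 4.1** (Variance of a query). *If $f$ is $4t$-wise independent given $C$, then every $t$-call general query satisfies $\mathbb V[F(CV_fC^\dagger)]\le2^{36t^2-m}$.*

*Proof.* For Hermitian $U$, the call in Eq. (3) is Hermitian and equals $I\otimes\Pi_0+\mathsf L(U)$, where

$$\mathsf L(A)=A\otimes(\Pi_1+\Pi_2)+A^T\otimes(\Pi_3+\Pi_4).$$

This map is linear and satisfies $\|\mathsf L(A)\|\le\|A\|$. The expression for $F(U)$ contains at most $2t$ calls. Expanding each of them writes $F(U)$ as a sum of at most $4^t$ terms $\Phi(U,\dots,U)$, with $\Phi$ contractive and of order at most $2t$. By Theorem 4.3, the variance is at most $16^t\,2^{32t^2-m}\le2^{36t^2-m}$. $\square$

### 4.3 Hardness with fewer calls

We can now show that Theorems 4.1 and 4.2 use the least possible number of calls.

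**Theorem 4.4** (Hardness below the threshold). *For $n\ge4$, $d\ge2$ and $1\le t<2^{d-1}$,*

$$\mathsf Q_t(\mathcal C_d,\tau)\ge\mathsf Q_t(\mathcal B_d,\tau)\ge\tfrac13\,\tau^2\,2^{\,n-36t^2}.$$

*Proof.* Take $m=n$, and draw $f\in\mathrm{RM}_d$ uniformly and independently of $C$. Since $4t<2^{d+1}$, the function $f$ is $4t$-wise independent. By Corollary 4.1 and Chebyshev's inequality, Lemma 3.2 applies with $a_F=\mathbb EF(U)$ and $\beta=\tau^{-2}2^{36t^2-n}$. $\square$

The bound remains exponential for $t\le\sqrt n/10$, so $d$ may grow logarithmically with $n$. For fixed $d$ it is nearly attained with a single call. On this class, therefore, going from one call to $2^{d-1}-1$ calls saves at most a factor $\mathcal O(n)$ in the number of queries.

**Proposition 4.1** (Tightness). *For fixed $d\ge2$ and $\tau\le4^{-d}$, we have $\mathsf Q_1(\mathcal B_d,\tau)=\mathcal O(n2^n)$.*

*Proof.* Let $U=CV_fC^\dagger$, and let $K$ be the subspace of vectors $h$ with $\Delta_hf=0$. By Eqs. (1) and (2), the query $P^T\otimes P$ on $|v(U)\rangle$ has value $\mathbb E_x(-1)^{\Delta_{h(P)}f(x)}$. This is $1$ if $h(P)\in K$, and at most $1-2^{2-d}$ otherwise. The subspace $h^{-1}(K)$ has density at least $2^{-n}$. Testing $\mathcal O(n2^n)$ random strings therefore finds a spanning set with probability at least $2/3$.

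The strings that commute with all of $h^{-1}(K)$ are, up to sign, the $CZ^aC^\dagger$ with $a\in K^\perp$. Moreover, $f$ is a polynomial of degree at most $d$ in the linear forms of $K^\perp$. Choose a Clifford gate $C'$ that maps $Z_1,\dots,Z_{\dim K^\perp}$ to independent generators of these strings. Then $C'^\dagger UC'=V_g$ for some $g\in\mathrm{RM}_d$.

For $x\ne0$, the input $(|0\rangle+|x\rangle)/\sqrt2$ and the observable $|0\rangle\langle x|+|x\rangle\langle0|$ reveal $g(x)+g(0)$. The points of Hamming weight at most $d$ determine $g$ up to a constant. $\square$

## 5 Phase oracles

We now turn to Choi queries, for which phase oracles are hard even in a known basis. Chebyshev's inequality does not give tails of order $2^{-n^r}$ here, so we need a different concentration argument.

### 5.1 Concentration on Reed–Muller codes

Write a real function of $z\in\{\pm1\}^{\mathbb F_2^n}$ as

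$$F(z)=\sum_{S\subseteq\mathbb F_2^n}\widehat F(S)z^S,\qquad z^S=\prod_{x\in S}z_x.$$

Its degree is the largest $|S|$ with $\widehat F(S)\ne0$. Let $\delta(z,z')$ be the fraction of coordinates on which $z$ and $z'$ differ. We denote by $\mathrm{Lip}(F)$ the least $L$ such that $|F(z)-F(z')|\le L\sqrt{\delta(z,z')}$ for all $z,z'$. For $A\subseteq\mathbb F_2^n$, define

$$\Lambda_AF(z)=\sum_{S:\,|S\cap A|=1}\widehat F(S)z^S.$$

This is the part of $F$ that is linear in the variables indexed by $A$.

**Lemma 5.1** (Extracting the linear part). *If $F$ has degree at most $k$, then $\mathrm{Lip}(\Lambda_AF)\le k\,\mathrm{Lip}(F)$.*

*Proof.* Let $\xi_x$ be independent signs of mean $\theta$ for $x\in A$, and let $\xi_x=1$ elsewhere. Then

$$\mathbb E[F(\xi z)-F(\xi z')]=\sum_S\theta^{|S\cap A|}\widehat F(S)(z^S-z'^S).$$

This is a polynomial in $\theta$ of degree at most $k$, bounded on $[-1,1]$ by $\mathrm{Lip}(F)\sqrt{\delta(z,z')}$. By Bernstein's inequality, its derivative at $0$ is at most $k$ times that bound in absolute value. The derivative is $\Lambda_AF(z)-\Lambda_AF(z')$. $\square$

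**Theorem 5.1** (Concentration of low-degree Lipschitz functions). *For all integers $r,s\ge1$ there is a constant $K$ with the following property. Let $n\ge r+s$, let $F$ have degree less than $2^{s+1}$, and let $f$ be uniform in $\mathrm{RM}_{r+s}$. Then, for every $\tau>0$,*

$$\Pr\Big[\big|F((-1)^f)-\widehat F(\emptyset)\big|>\tau\Big]\le\left(\frac{K\sqrt n\,\mathrm{Lip}(F)}{\tau}\right)^{4N_{r-1}}2^{-N_r}.$$

*Proof.* We write $F-\widehat F(\emptyset)$ as an average of functions that are linear in the variables of an affine subspace, and then bound each of them.

*Step 1: isolating a point.* Choose $s$ independent uniform affine functions $\ell_1,\dots,\ell_s$, and let $A$ be their common zero set. The operator $T=\mathbb E_A\Lambda_A$ multiplies $z^S$ by $\lambda_S=\Pr[|S\cap A|=1]$.

We claim that $\lambda_S>0$ whenever $1\le|S|<2^{s+1}$. A set with at least two points is split by some affine function, and we may take the smaller side to be the zero set. The surviving set is nonempty and at most half as large. After at most $s$ steps a single point remains, and any unused functions can be set to zero.

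Each vector $(\ell_i(x))_{x\in S}$ is uniform on a subspace of $\mathbb F_2^S$. So $\lambda_S$ is a multiple of $2^{-s|S|}$, and hence belongs to $\{1/B,2/B,\dots,1\}$ with $B=2^{s2^{s+1}}$.

*Step 2: inverting $T$.* The polynomial

$$q(\lambda)=\frac1\lambda\Big(1-\prod_{j=1}^B\big(1-B\lambda/j\big)\Big)$$

depends only on $s$, and it satisfies $\lambda_Sq(\lambda_S)=1$ for all the sets above. Also $\lambda_\emptyset=0$. Putting $G=q(T)F$, we get

$$F-\widehat F(\emptyset)=TG=\mathbb E_A\Lambda_AG.\tag{7}$$

The operator $T$ does not increase the degree. Repeated use of Lemma 5.1 therefore gives $\mathrm{Lip}(\Lambda_AG)\le K_s\mathrm{Lip}(F)$, with $K_s$ depending only on $s$.

*Step 3: bounding the coefficients.* Fix $A$, and write

$$H(z):=\Lambda_AG(z)=\sum_{x\in A}c_xz_x,$$

where the $c_x$ depend only on the coordinates outside $A$. Fix those coordinates. For $E\subseteq A$, align $z_x$ with the sign of $c_x$ on $E$, and then flip all the coordinates in $E$. This shows that

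$$\sum_{x\in E}|c_x|\le\mathrm{Lip}(H)\sqrt{|E|/2^n}.$$

The $j$-th largest $|c_x|$ is thus at most $\mathrm{Lip}(H)/\sqrt{j2^n}$. Summing the squares gives

$$2^n\sum_xc_x^2\le(n+1)\,\mathrm{Lip}(H)^2.\tag{8}$$

*Step 4: resampling on $A$.* The indicator $\mathbf 1_A=\prod_i(1+\ell_i)$ has degree at most $s$. If $g$ is uniform in $\mathrm{RM}_r$ and independent of $f$, then $f+\mathbf 1_Ag$ is again uniform in $\mathrm{RM}_{r+s}$. It agrees with $f$ outside $A$. For fixed $f$, we therefore have

$$H\big((-1)^{f+\mathbf 1_Ag}\big)=\mathbb E_x\,\phi(x)(-1)^{g(x)},$$

where $\phi(x)=2^nc_x(-1)^{f(x)}$ on $A$ and $\phi=0$ elsewhere. By Eq. (8), $\mathbb E_x\phi(x)^2\le(n+1)\mathrm{Lip}(H)^2$. With $p=4N_{r-1}$, Lemma A.3 gives

$$\big(\mathbb E_f|H((-1)^f)|^p\big)^{1/p}\le2^{r+1}\sqrt{n+1}\,K_s\,\mathrm{Lip}(F)\,2^{-N_r/p}.$$

By Eq. (7) and Minkowski's inequality, the same bound holds for $F-\widehat F(\emptyset)$. Markov's inequality completes the proof. $\square$

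### 5.2 The trade-off between calls and queries

**Theorem 5.2** (Query complexity below the threshold). *Fix $d\ge2$ and $1\le t<2^{d-1}$, and put $r=d-1-\lfloor\log_2t\rfloor$. For $0<\tau\le4^{-d}$,*

$$\log_2\mathsf Q^{\mathrm{Choi}}_t(\mathcal V_d,\tau)=\binom nr\pm\mathcal O\big(n^{r-1}\log(n/\tau)\big).$$

*If moreover $\log(1/\tau)=o(n)$, then $\mathsf Q^{\mathrm{Choi}}_t(\mathcal C_d,\tau)=2^{\Theta(n^r)}$.*

*Proof.* Put $j=\lfloor\log_2t\rfloor$ and $s=j+1$. Then $d=r+s$, $r\ge1$ and $2t<2^{s+1}$.

*Lower bounds.* Evaluate a Choi query on $U=\mathrm{diag}(z)$. Its value $F(z)$ has degree at most $2t$. Replacing $z$ by $z'$ changes each call by at most $2\sqrt{\delta(z,z')}$ in the normalized Hilbert–Schmidt norm. That norm is unitarily invariant and equals the Euclidean distance between Choi vectors. The Choi state of the circuit thus moves by at most $2t\sqrt{\delta(z,z')}$, and so $\mathrm{Lip}(F)\le4t$. Theorem 5.1 and Lemma 3.2, with $C=I$, give

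$$\mathsf Q^{\mathrm{Choi}}_t(\mathcal V_d,\tau)\ge\frac13\left(\frac{\tau}{4tK\sqrt n}\right)^{4N_{r-1}}2^{N_r}.$$

Since $\mathcal V_d\subseteq\mathcal C_d$, both lower bounds follow.

*Upper bounds.* Run Algorithm 1 down to recursion depth $j$. There, each circuit $A$ makes $2^j\le t$ calls and lies in $\mathcal C_{r+1}$. In place of the next recursive step, we find $APA^\dagger$ by exhaustive search.

For each Hermitian $R\in\mathcal C_r$, query $P\otimes R$ on $|v(A)\rangle$. By Eq. (1), the value is $1$ if $R=APA^\dagger$. By Lemma 2.2, it is otherwise at most

$$\sqrt{1-4^{1-r}}\le1-2\cdot4^{-r}.$$

The tolerance is smaller than $4^{-r}$, so the two cases can be distinguished. Each class of proportional unitaries has at most two Hermitian members. There are thus $2^{\mathcal O(n^r)}$ candidates in each of $(2n)^{j+1}$ searches, which proves the bound for $\mathcal C_d$.

Now let $U\in\mathcal V_d$. If $A=V_gQ$ for a string $Q$, then $APA^\dagger=\pm V_{\Delta_{h(P)}g}P$ by Eq. (2). By induction, each operator we search for equals $V_gP$ with $g\in\mathrm{RM}_r$. This leaves at most $2^{N_r}$ candidates per search, and $\mathcal O(n^d2^{N_r})$ queries in total. $\square$

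## 6 Exponential separations between $t$ and $t-1$ calls

The Clifford hierarchy separates consecutive numbers of calls only at powers of two. To obtain a separation at every $t$, we let the product of $t$ blocks of the unitary carry a secret sharing of the unitary's own description.

**Theorem 6.1** (Strict hierarchy in the number of calls). *For every fixed $t\ge2$ and all large $n$, there is a class $\mathcal F_t$ of $n$-qubit quantum Boolean functions with polynomial-size circuits such that:*

1. *$\mathcal F_t$ is learnable in polynomial time from $t$-call Choi queries of tolerance $\Omega(n^{-3})$;*
2. *$\mathsf Q_{t-1}(\mathcal F_t,\tau)=\Omega(\tau^22^n/n^3)$.*

*Proof.* Let $J=2^{\lceil\log_2t\rceil}$ and $L=2^{\lceil3\log_2n\rceil}$. Write basis states as $(i,j,x)$, with $0\le i<L$, $0\le j<J$ and $x\in\mathbb F_2^m$, where $2^m=2^n/(JL)$.

*The class.* The *key* consists of a uniformly random $m$-qubit Clifford gate $C_0$ and an independent, $8t$-wise independent function $g:\mathbb F_2^n\to\mathbb F_2$. For $g$, we take one output bit of a random polynomial of degree less than $8t$ over $\mathbb F_{2^n}$. The key has $\mathcal O(n^2)$ bits, and we pad it to $L/(4J)$ bits.

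Divide the indices $i$ into groups of size $4J$, one group for each bit of the key. Draw signs $\sigma_i$ uniformly, subject to the product over each group being $(-1)^b$, where $b$ is the bit of that group.

For each $i$, draw an independent uniform $a_i\in\mathbb F_2^m$, and let $Q_i\in\mathcal P_m$ be proportional to $C_0Z^{a_i}C_0^\dagger$. Let $y_i$ be the affine function with linear part $a_i$ such that

$$C_0V_{y_i}C_0^\dagger=\sigma_iQ_i.$$

Define

$$f(i,j,x)=\begin{cases}g(i,j,x)+g(i,j+1\bmod t,x)+\mathbf 1_{j=0}\,y_i(x),&j<t,\\ g(i,j,x),&j\ge t.\end{cases}$$

The class $\mathcal F_t$ consists of all possible values of $U=CV_fC^\dagger$, where $C=I\otimes C_0$.

*Hardness.* Given the key, any $4t-1$ of the signs are independent and uniform. Hence any $4t-1$ of the $y_i$ are independent uniform affine functions, jointly independent of the key.

We show that $f$ is $(4t-1)$-wise independent given $C$. It suffices to prove that its sum over any nonempty set $S$ of fewer than $4t$ points is unbiased. After cancellations, this sum is

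$$\sum_{u\in S'}g(u)+\sum_{(i,0,x)\in S}y_i(x),\qquad|S'|<8t,$$

and its two parts are independent given $C$. If $S'\ne\emptyset$, the first part is unbiased. If $S'=\emptyset$, then $S$ is a union of full cycles $\{(i,j,x):0\le j<t\}$. There are between one and three such cycles. The second part is then unbiased, because a uniform affine function is 3-wise independent.

Corollary 4.1 and Lemma 3.2 now give $\mathsf Q_{t-1}(\mathcal F_t,\tau)\ge\frac13\tau^22^{m-36t^2}$. As $JL\le4tn^3$, this proves the second claim.

*Learning.* Let $\mathsf X$ shift $j$ cyclically on $\{0,\dots,t-1\}$ and fix its other values. The circuit $A=(\mathsf XU)^t$ makes $t$ calls and is block diagonal in $(i,j)$. The values of $g$ cancel around a cycle, so the block $(i,0)$ equals $\sigma_iQ_i$.

Put $w=1/(JL)$, and let $|e_i\rangle=|i,0\rangle|i,0\rangle$ on the first two registers and their reference copies. On $|v(A)\rangle$, the observables $|e_i\rangle\langle e_i|\otimes P\otimes P$, for generators $P$, have values $\pm w$. They identify $Q_i$ as in Lemma 3.1. Next, for $i\ne0$, the observable

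$$|e_i\rangle\langle e_0|\otimes|v(Q_i)\rangle\langle v(Q_0)|+\text{h.c.}$$

has norm $1$ and value $2w\sigma_i\sigma_0$. Tolerance $w/2$ suffices for all these queries.

The groups have even size, so the products $\sigma_i\sigma_0$ determine the key. The key and the $Q_i$ then determine the $a_i$. Only $\sigma_0$ remains unknown, which leaves two candidates for $U$. They differ by a sign on the subspace $j=0$, so their Choi states have overlap $1-2/J$. One query to $|v(U)\rangle$, with the projector onto either candidate's Choi state, distinguishes them. All the circuits, measurements and computations have polynomial size. $\square$

## 7 Applications

### 7.1 Experiments with few outcomes

A statistical query oracle may choose its errors adversarially. The threshold persists when the only error is shot noise, as is the case for many classical statistical query bounds [23]. A *run* applies a $t$-call circuit to a chosen state and reports the outcome of a measurement with at most $2^b$ outcomes. Runs are chosen adaptively, and no quantum state is kept between them.

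**Corollary 7.1** (Learning from individual outcomes). *With $t=2^{d-1}$ and $b=1$, the level $\mathcal C_d$ is learnable in $2(2n)^d$ runs. With $t<2^{d-1}$ and $n\ge4$, it takes at least $\frac23\,2^{n/2-18t^2-b}$ runs.*

*Proof.* Every observable in Algorithm 1 has a deterministic outcome $\pm1$, so one run can replace each query.

For the lower bound, draw $U$ as in Theorem 4.4. For a fixed run, let $p_U$ be the outcome distribution and put $\bar p=\mathbb E_Up_U$. Corollary 4.1, applied to each outcome, gives

$$\mathbb E_U\|p_U-\bar p\|_1\le2^{b+18t^2-n/2}.$$

Replace the outcomes by samples from $\bar p$ one at a time, starting with the first run. At each replacement the preceding history is independent of $U$. So $q$ replacements change the joint law of $U$ and the transcript by at most $\frac q2\,2^{b+18t^2-n/2}$ in total variation. After all replacements the output is independent of $U$, and it succeeds with probability at most $1/3$, as in Lemma 3.2. The change must therefore be at least $1/3$. $\square$

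### 7.2 Higher-order correlators

Cotler, Schuster and Mohseni [24] proved an exponential advantage of out-of-time-order experiments over time-ordered ones without ancillas. Chiew, Angrisani and Holmes [25] studied the cost of estimating many two-point and four-point correlators. Our results show that passing to higher orders keeps giving exponential advantages. Define a *$2k$-point correlator* as

$$\mathrm{Tr}\big[\rho\,(U^\dagger A_1U)B_1\cdots(U^\dagger A_kU)B_k\big],$$

where $\rho$ is any state and $\|A_i\|,\|B_i\|\le1$.

**Corollary 7.2** (The order needed to learn a level). *The level $\mathcal C_d$ is learnable from $2(2n)^d$ adaptively chosen correlators with at most $2^d$ points, each known to accuracy $1/2$. For $n\ge4$ and $2k<2^d$, learning it from correlators with at most $2k$ points, known to accuracy $\tau$, takes at least $\frac13\tau^22^{n-32k^2}$ of them.*

*Proof.* By Eq. (1), each query of Algorithm 1 is the normalized trace of a product in which $U$ and $U^\dagger$ alternate and occur at most $2^d$ times in total. This is a correlator with $\rho$ maximally mixed.

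For Hermitian $U$, a $2k$-point correlator is a contractive $2k$-linear form evaluated at $(U,\dots,U)$. Since $4k<2^{d+1}$, Theorem 4.3 bounds its variance over the ensemble of Theorem 4.4 by $2^{32k^2-n}$. Lemma 3.2 applies unchanged to complex values. $\square$

## A Useful lemmas

**Lemma A.1** (Moments of random signs). *There are numbers $\kappa_1,\kappa_2,\dots$ with the following property. Put $\kappa_\pi=\prod_{B\in\pi}\kappa_{|B|}$ for each partition $\pi$ of $[k]$. Then $\sum_\pi|\kappa_\pi|\le k!$, and every $k$-wise independent $f$ satisfies*

$$\mathbb E_f\prod_{i=1}^k(-1)^{f(x_i)}=\sum_\pi\kappa_\pi\,\mathbb E_{a\in H_\pi}\prod_{i=1}^k(-1)^{a_i\cdot x_i}$$

*for all $x_1,\dots,x_k$, where $H_\pi=\{(a_1,\dots,a_k):\sum_{i\in B}a_i=0\text{ for all }B\in\pi\}$.*

*Proof.* We may assume that all the values of $f$ are independent. Let $\kappa_j$ be the $j$-th cumulant of a uniform sign. By the moment–cumulant formula, the left side is the sum of $\kappa_\pi$ over the partitions on whose blocks the $x_i$ are constant. The average over $H_\pi$ is the indicator of that condition.

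Up to sign, the numbers $\kappa_j/(j-1)!$ are the Taylor coefficients of the tangent function. Those coefficients are nonnegative, one of them equals $1$, and their sum is $\tan1<2$. Hence $|\kappa_j|\le(j-1)!$. Counting permutations by their cycles gives $\sum_\pi\prod_{B\in\pi}(|B|-1)!=k!$. $\square$

**Lemma A.2** (Lindsey's lemma). *Let $B$ be a bilinear form of rank $\rho$ over $\mathbb F_2$, and let $x,y$ be independent and uniform. For all complex functions $\alpha$ and $\beta$,*

$$\big|\mathbb E\,\alpha(x)\beta(y)(-1)^{B(x,y)}\big|\le2^{-\rho/2}\big(\mathbb E|\alpha|^2\,\mathbb E|\beta|^2\big)^{1/2}.$$

*Proof.* Choose coordinates in which $B(x,y)=\sum_{i\le\rho}x_iy_i$. Averaging $\alpha$ and $\beta$ over the remaining coordinates does not increase their norms. The claim follows because the $2^\rho\times2^\rho$ matrix with entries $(-1)^{x\cdot y}$ has operator norm $2^{\rho/2}$. $\square$

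**Lemma A.3** (Linear forms on Reed–Muller codes, adapted from Ref. [19]). *Let $1\le r\le n$ and $p=4N_{r-1}$, and let $g$ be uniform in $\mathrm{RM}_r$. If $\phi:\mathbb F_2^n\to\mathbb R$ satisfies $\mathbb E_x\phi(x)^2\le1$, then $Y_g=\mathbb E_x\phi(x)(-1)^{g(x)}$ satisfies*

$$\big(\mathbb E_g|Y_g|^p\big)^{1/p}\le2^{r+1}\,2^{-N_r/p}.$$

*Proof.* Fix $0<\eta\le1$, and let $\mathcal L=\{g:Y_g\ge\eta\}$. Let $k$ be the least integer with $2^k-1\ge2^{r+2}/\eta^2$, so that $2^k\le2^{r+4}/\eta^2$. Draw independent uniform vectors $h_1,\dots,h_k$. The combinations $h_u=\sum_iu_ih_i$, for $u\ne0$, are uniform and pairwise independent. Put

$$S_g(x)=\sum_{u\ne0}\phi(x+h_u)(-1)^{g(x+h_u)}.$$

For $g\in\mathcal L$ and any $x$, Chebyshev's inequality gives $\Pr[S_g(x)\le0]\le2^{-r-2}$. Call $g$ *good* if $S_g\le0$ on less than a $2^{-r-1}$ fraction of the points. By Markov's inequality and averaging, some choice of $h_1,\dots,h_k$ makes at least half of $\mathcal L$ good. Fix that choice.

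Suppose that two good polynomials $g,g'$ have the same derivatives along $h_1,\dots,h_k$. Then $g+g'$ is invariant under every shift $h_u$, so $S_{g'}=(-1)^{g+g'}S_g$. It follows that $g$ and $g'$ differ on less than a $2^{-r}$ fraction of the points, and hence $g=g'$.

Each derivative lies in $\mathrm{RM}_{r-1}$, so $|\mathcal L|\le2\cdot2^{kN_{r-1}}$. Using also the symmetry $g\mapsto g+1$, we obtain

$$\Pr[|Y_g|\ge\eta]\le4\,(2^{r+4}/\eta^2)^{p/4}\,2^{-N_r}.$$

Since $|Y_g|\le1$, integration yields

$$\mathbb E|Y_g|^p\le4\cdot2^{(r+4)p/4-N_r}\int_0^1p\,\eta^{p/2-1}\,d\eta=8\cdot2^{(r+4)p/4-N_r}.$$

Taking $p$-th roots, with $p\ge4$ and $(r+7)/4\le r+1$, proves the lemma. $\square$
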